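# Clipped Momentum Makes Asynchronous SGD Optimal With or Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous stochastic gradient descent (ASGD) keeps all workers busy at the price of stale gradients. For smooth non-convex objectives, this price is a lower-order term in the complexity. Many neural network losses are not smooth, however, and the known guarantees do not cover them. We determine the minimax complexity of asynchronous non-convex optimization for every value of the smoothness constant $L$, including $L=\infty$. With $\tau_C$ concurrent workers, finding a $(\delta,\epsilon)$-stationary point of a $G$-Lipschitz function takes
$$
\Theta\left(\frac{\Delta}{\delta\epsilon}\left(\frac{\sigma^2}{\epsilon^2}+\tau_C\min\left\{\frac{G^2}{\epsilon^2},\sqrt{\frac{L\delta}{\epsilon}}\right\}\right)\right)
$$
oracle calls, where $\Delta$ is the initial gap and $\sigma^2$ the noise variance. We also determine the optimal wall-clock time for arbitrary worker speeds. A clipped momentum method attains both bounds, with no dependence on the maximum delay. The lower bound holds for all randomized algorithms whenever $\Delta/(\delta\epsilon)$ is at most polynomial in $G/\epsilon$. For one worker with exact gradients, it shows that the known rate $\delta^{-1}\epsilon^{-3}$ of non-smooth non-convex optimization is optimal.

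## 1 Introduction

Large models are trained on many workers, and these rarely run at the same speed. Synchronous methods wait for the slowest worker in every round. ASGD instead hands a worker a new job as soon as it finishes the previous one, so gradients arrive after the model has moved.

For smooth objectives, staleness is cheap. With $\tau_C$ concurrent workers, $O(\sigma^2/\epsilon^4+\tau_C/\epsilon^2)$ gradients suffice to reach gradient norm $\epsilon$ (Cohen et al., 2021; Koloskova et al., 2022; Mishchenko et al., 2022). Any fixed number of workers therefore gives a linear speedup once $\epsilon$ is small. Erickson and Johansson (2026) showed that gradient clipping alone gives a similar guarantee, free of the maximum delay, and asked what happens beyond the standard smooth setting.

All of these analyses use smoothness to argue that a slightly stale gradient is nearly correct. For a network with ReLU activations, an arbitrarily short step can change the gradient completely. Smoothing the activations gives a finite constant $L$, but it may be too large for the bounds to be informative. This leads to the following question:

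> *How many asynchronous workers can be put to use when the objective is barely smooth, or not smooth at all, and can a clipped method use them all?*

We answer it with matching upper and lower bounds. Accuracy is measured by $(\delta,\epsilon)$-stationarity, the standard criterion for non-smooth problems: some average of gradients within distance $\delta$ must have norm at most $\epsilon$. For $\delta=\epsilon/L$, this is ordinary stationarity up to a factor of two.

**Contributions.**

- We prove a lower bound for all randomized asynchronous algorithms, all worker speeds and all levels of smoothness (Theorem 4.4). Without smoothness, linear speedup ends at about $1+\sigma^2/G^2$ workers, however small $\epsilon$ is. With exact gradients, $\Omega(\Delta G^2/(\delta\epsilon^3))$ sequential rounds are necessary. To our knowledge, this was open even for a single worker.

- We match the lower bound up to a constant factor with a method that clips its momentum (Theorem 4.2). For one worker with exact gradients of a smooth function, it improves the rate $\delta^{-1/3}\epsilon^{-5/3}$ of Cutkosky et al. (2023) to the optimal $\delta^{-1/2}\epsilon^{-3/2}$.

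- For federated learning with Lipschitz local losses, we attain the optimal non-smooth rate under arbitrary delays and with no further assumption on heterogeneity (Theorem 5.2).

## 2 Related work

**Asynchronous optimization.** Cohen et al. (2021), Koloskova et al. (2022) and Mishchenko et al. (2022) removed the maximum delay from smooth non-convex rates by dropping or down-weighting stale gradients. Erickson and Johansson (2026) did so by clipping, also for heterogeneous data and with high probability. A recent preprint (arXiv:2612.47628) shows that, under smoothness, delay-independent constant step sizes suffice without clipping.

Tyurin and Richtárik (2023) determined the optimal wall-clock time of zero-respecting methods on smooth problems, and we use their way of collecting batches. Wu and Luo (2026) treated heavy-tailed noise. For non-smooth *convex* problems, the limits of parallelism are known from Nemirovski (1994) and Woodworth et al. (2018).

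**Non-smooth optimization and clipping.** Zhang et al. (2020) and Davis et al. (2022) showed that $\widetilde O(\Delta G^2/(\delta\epsilon^3))$ exact queries suffice to find a stationary point in the sense of Goldstein (1977). Randomization is necessary for dimension-free rates (Jordan et al., 2023). Kornowski and Shamir (2022) gave lower bounds for randomized algorithms, which leave a polynomial gap.

Cutkosky et al. (2023) obtained the rate $\Delta(G^2+\sigma^2)/(\delta\epsilon^3)$ by a reduction to online learning, which yields SGD with clipped momentum. Their lower bound derives its hardness from the noise. It accounts for the $\sigma^2$ term, which parallelizes, and leaves open the $G^2$ term, which determines the cost of asynchrony. Table 1 compares the rates.

**Table 1.** Oracle complexities, with $\Delta$, $G$ and $L$ set to one where finite. The first row concerns ordinary stationarity.

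| Work | Setting | Complexity |
|---|---|---|
| Erickson and Johansson (2026) | smooth, asynchronous | $\widetilde O(\sigma^2\epsilon^{-4}+\sigma\tau_C\epsilon^{-3}+\tau_C\epsilon^{-2})$ |
| Zhang et al. (2020); Davis et al. (2022) | Lipschitz, serial, $\sigma=0$ | $\widetilde O(\delta^{-1}\epsilon^{-3})$ |
| Cutkosky et al. (2023) | Lipschitz, serial | $O((\sigma^2+1)\delta^{-1}\epsilon^{-3})$ |
| Cutkosky et al. (2023) | smooth, serial, $\sigma=0$ | $O(\delta^{-1/3}\epsilon^{-5/3})$ |
| This work | Lipschitz, asynchronous | $\Theta((\sigma^2+\tau_C)\delta^{-1}\epsilon^{-3})$ |
| This work | smooth, asynchronous | $\Theta(\sigma^2\delta^{-1}\epsilon^{-3}+\tau_C\delta^{-1/2}\epsilon^{-3/2})$ |

**Techniques.** Our upper bound combines the reduction of Cutkosky et al. (2023), the exponential scaling of Zhang and Cutkosky (2024), and an additional gradient step. The resulting iteration is close to the continuized Nesterov method of Even et al. (2021), which Hermant et al. (2026) analyzed for non-convex functions with a Lipschitz Hessian.

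Our lower bound uses the chain and random rotation of Carmon et al. (2020), the Bernoulli oracle of Arjevani et al. (2023), the timing argument of Tyurin and Richtárik (2023), and local smoothing in the spirit of Guzmán and Nemirovski (2015). The new ingredient is the hard function of Lemmas B.3 and B.4.

## 3 Problem and computational setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, starting from $x_0$, where $f_i$ belongs to worker $i$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{clip}_c$ is the projection onto the ball of radius $c$ around the origin.

**Assumption 3.1.** The function $f$ is continuously differentiable and $f(x_0)-\inf f\le\Delta$. It is $G$-Lipschitz and $L$-smooth, where $G,L\in(0,\infty]$ and at least one is finite.

**Assumption 3.2.** A query to worker $i$ at $x$ uses a fresh sample and returns a vector $g$ with $\mathbf E g=\nabla f_i(x)$ and $\mathbf E\|g-\nabla f_i(x)\|^2\le\sigma^2$.

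**Definition 3.3.** Let $\mathcal G_\delta f(x)$ be the distance from the origin to the convex hull of $\{\nabla f(y):\|y-x\|\le\delta\}$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\mathcal G_\delta f(x)\le\epsilon$.

A Lipschitz function that is not differentiable reduces to the case $L=\infty$ in the usual way. Perturbing each query uniformly in an arbitrarily small ball replaces $f$ by a continuously differentiable local average.

We use two standard models of computation.

- In the *concurrency model*, $\tau_C$ jobs are always in flight. In each iteration one job returns and a new one is issued. The order of returns is arbitrary. It may depend on which workers have been assigned jobs so far, but not on the samples or on the server's other random choices. Every iteration counts as an oracle call, whether or not its reply is used.

- In the *fixed computation model*, worker $i$ needs $s_i>0$ seconds per query. The time needed to compute $b$ gradients is
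$$
\mathsf t(b)=\min\Big\{t:\sum_{i=1}^n\lfloor t/s_i\rfloor\ge b\Big\}.
$$
It satisfies $\mathsf t(ab)\le a\,\mathsf t(b)$ for positive integers $a$.

Our results are expressed through three numbers:
$$
K=\frac{\Delta}{\delta\epsilon},\qquad m=\min\left\{\frac{G^2}{\epsilon^2},\sqrt{\frac{L\delta}{\epsilon}}\right\},\qquad S=\left\lceil 1+\frac{\sigma^2}{m\epsilon^2}\right\rceil .
$$
An optimal method will cross about $K$ balls of radius $\delta$, take $m$ sequential steps in each, and use $S$ gradients per step. We assume $K\ge1$ and $m\ge1$. The second condition loses nothing: if $\epsilon>G$, every point is stationary, and all radii $\delta\le\epsilon/L$ are equivalent up to a factor of two in $\epsilon$.

## 4 Homogeneous setting

We first take $f_1=\dots=f_n$. Unlike the method of Erickson and Johansson (2026), Algorithm 1 clips a running sum of gradients rather than each gradient.

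---

**Algorithm 1** Clipped momentum ASGD (homogeneous setting)

**Input:** $x=x_0$, number of epochs $\bar K$, epoch length $M$, batch size $b$, clipping radius $c$, step sizes $\eta$ and $\gamma$.

In each epoch, set $w=0$ and do the following for $t=1,\dots,M$:

1. Draw $\theta_t\sim\mathrm{Exp}(1)$. Set $v_t=\operatorname{clip}_c(w)$ and $y_t=x+\theta_tv_t$.
2. Send $y_t$ to every worker that becomes free. Let $g_t$ be the average of the first $b$ replies to these jobs, and discard replies to older jobs.
3. Set $x\leftarrow y_t-\gamma g_t$ and $w\leftarrow w-\eta g_t$.

**Output:** the point $y_1$ of a uniformly random epoch.

---

Clipping enters the analysis through the following form of the regret bound for dual averaging (Nesterov, 2009).

**Lemma 4.1.** For any vectors $g_1,\dots,g_M$, the vectors $v_t=\operatorname{clip}_c(-\eta\sum_{s<t}g_s)$ satisfy
$$
\sum_{t=1}^M\langle g_t,v_t\rangle\le-c\Big\|\sum_{t=1}^Mg_t\Big\|+\frac{c^2}{2\eta}+\frac\eta2\sum_{t=1}^M\|g_t\|^2 .
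$$

Because $\theta_t$ is exponential, the left-hand side equals in expectation the change of $f$ caused by step 1. The last term on the right is what limits the non-smooth rate. When $f$ is smooth, the gradient step in step 3 gains enough to cancel that term, which gives acceleration.

**Theorem 4.2.** Under Assumptions 3.1 and 3.2, there are parameters for which Algorithm 1 outputs a $(\delta,\epsilon)$-stationary point with probability at least $3/4$. In the concurrency model it uses
$$
O\left(K\Big(\frac{\sigma^2}{\epsilon^2}+\tau_Cm\Big)\right)\tag{1}
$$
oracle calls. In the fixed computation model, with all workers active, it uses
$$
O\big(Km\,\mathsf t(S)\big)\tag{2}
$$
seconds. The parameters do not depend on the delays or the worker speeds.

Repetition and validation, as in Ghadimi and Lan (2013), raise the success probability without any assumption on the tails of the noise.

**Corollary 4.3.** For $\beta\in(0,1/2)$, a $(\delta,2\epsilon)$-stationary point can be found with probability $1-\beta$ at the costs (1) and (2), with $K$ replaced by $(K+\log(1/\beta))\log(1/\beta)$.

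Our main result is that (1) and (2) cannot be improved. An *algorithm* here may be randomized, may query any points, may start or abort jobs at any time, and may output any point. It knows all parameters and speeds, and communication is free.

**Theorem 4.4.** For each integer $J\ge1$ there is a constant $C_J$ with the following property. Suppose that $K,m\ge C_J$ and $K\le(G/\epsilon)^{2J}$. Then for all $\sigma\ge0$, all speeds $s_1,\dots,s_n$ and every algorithm, there is a homogeneous problem satisfying Assumptions 3.1 and 3.2 on which an output produced within
$$
Km\,\mathsf t(S)/C_J
$$
seconds is $(\delta,\epsilon)$-stationary with probability at most $1/4$. The dimension is $\mathrm{poly}(K,m)\log(2nS)$. The statement remains true if the oracle also returns unbiased function values, which are exact when $\sigma=0$.

The condition on $K$ is vacuous when $G=\infty$. For $G=\Delta=1$, it covers $\delta=\epsilon^p$ for every fixed $p\ge0$.

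The theorem also matches (1). Let jobs return in the order in which they were issued. Then $T$ iterations can be simulated in time $\lceil T/\tau_C\rceil$ by $\tau_C$ workers of unit speed, for which $\mathsf t(S)=\lceil S/\tau_C\rceil$. Hence $T=\Omega(Km(S+\tau_C))$ iterations are necessary.

To see the difficulty in the proof, take $L=\infty$. We would like to join $K$ hard convex problems in sequence, each requiring $G^2/\epsilon^2$ rounds and lowering $f$ by $\delta\epsilon$. The classical hard convex function varies by $G\delta\gg\delta\epsilon$ over a ball of radius $\delta$. A single ball can then contain gradients from many of the joined problems, and their average is small.

We replace that function by a nested sequence of scalar clipping operations,
$$
p_1=v_1,\qquad p_j=v_j+\operatorname{clip}_{4j}(p_{j-1}-v_j).\tag{3}
$$
Its *gradient* reveals only one new coordinate per round. Its *value* always stays close to the last coordinate, which can be scaled to vary slowly. Copies of this function can therefore be joined without creating stationary points.

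**Remark 4.5.** With equal speeds, linear speedup holds up to about $S$ workers and no further. Three cases are of particular interest.

- For $\delta=\epsilon/L$, we recover the classical complexity $L\Delta(\sigma^2/\epsilon^4+\tau_C/\epsilon^2)$.
- For $L=\infty$, the complexity is $\Delta(\sigma^2+\tau_CG^2)/(\delta\epsilon^3)$. Concurrency now appears in the leading term.
- If the Hessian is $L_2$-Lipschitz, take $\delta=\sqrt{\epsilon/L_2}$. In the epoch found in Lemma B.1, the gradient at the mean of the $y_t$ is within $L_2\delta^2/2$ of the mean gradient. An ordinary $2\epsilon$-stationary point therefore costs $O(\sigma^2\epsilon^{-7/2}+\tau_C\epsilon^{-7/4})$ calls, in line with the serial rate of Patitucci et al. (2025).

## 5 Heterogeneous setting

When the $f_i$ differ, averaging the first replies favors the fast workers. Algorithm 2 therefore assigns jobs uniformly at random, as do Koloskova et al. (2022) and Erickson and Johansson (2026). It uses stale gradients and updates the model after every reply.

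---

**Algorithm 2** Clipped momentum ASGD (heterogeneous setting)

**Input:** $x=x_0$, $\bar K$, $M$, $c$, $\eta$. Issue $\tau_C$ initial jobs at $x_0$.

In each epoch, set $w=0$ and do the following for $t=1,\dots,M$:

1. Receive a reply $g$. If its job was issued in the current epoch, set $w\leftarrow w-\eta g$.
2. Draw $\theta_t\sim\mathrm{Exp}(1)$. Set $v_t=\operatorname{clip}_c(w)$, $y_t=x+\theta_tv_t$ and $x\leftarrow y_t$.
3. Add a job at $y_t$ to the queue of a uniformly random worker.

**Output:** the point $y_1$ of a uniformly random epoch.

---

**Assumption 5.1.** Each $f_i$ is continuously differentiable and $G$-Lipschitz, with $G<\infty$.

**Theorem 5.2.** Under Assumptions 3.1, 3.2 and 5.1, there are parameters for which Algorithm 2 outputs a $(\delta,\epsilon)$-stationary point with probability at least $3/4$ after
$$
O\left(\frac{\Delta(\sigma^2+\tau_CG^2)}{\delta\epsilon^3}\right)
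$$
iterations.

For $L=\infty$, this matches the lower bound of Theorem 4.4, which already holds for identical $f_i$. In the non-smooth case, heterogeneity and stragglers thus add nothing to the oracle complexity. The server may miss up to $\tau_C$ gradients of an epoch, and these may come systematically from slow workers. An epoch is long enough to absorb their effect.

## 6 Conclusions and future work

The minimax cost of asynchronous non-convex optimization is $Km$ sequential steps of $S$ gradients each, and clipped momentum attains it. Robustness to stragglers survives the loss of smoothness. Linear speedup does not: without smoothness, the number of useful workers no longer grows with the accuracy.

**Future work.** Our lower bound needs high dimension, and it does not match the upper bound when $K$ is superpolynomial in $G/\epsilon$. In low dimension, randomized smoothing can make more workers useful, and we do not determine that trade-off. We have also not obtained the accelerated rate for heterogeneous data, or a high probability guarantee from a single run.

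## A Preliminaries

**Lemma A.1** (Exponential scaling; Zhang and Cutkosky, 2024). Under Assumption 3.1, for fixed $x,v$ and $\theta\sim\mathrm{Exp}(1)$,
$$
\mathbf E f(x+\theta v)-f(x)=\mathbf E\langle\nabla f(x+\theta v),v\rangle .
$$

*Proof.* Integrate $e^{-\theta}\frac{d}{d\theta}f(x+\theta v)$ by parts over $[0,\infty)$. The boundary term at infinity vanishes because $f$ grows at most quadratically. ∎

**Lemma A.2** (Smoothing). Let $P:\mathbb R^N\to\mathbb R$ be 1-Lipschitz, and let $\zeta$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $\bar P(v)=\mathbf E P(v+\zeta)$ is 1-Lipschitz and $\pi$-smooth.

*Proof.* Let $\kappa$ be the density of $\zeta$. The coordinates of $\nabla\log\kappa(\zeta)$ are independent and centered, with variance $\int_{-1}^1\pi^2\sin^2(\pi t/2)\,dt=\pi^2$. By Cauchy–Schwarz, $\int|\langle\nabla\kappa,h\rangle|\le\pi\|h\|$ for every $h$. Since $\nabla\bar P(v)=\mathbf E\nabla P(v+\zeta)$ and $\|\nabla P\|\le1$ almost everywhere, we have $\|\nabla\bar P\|\le1$ and
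$$
\|\nabla\bar P(v+h)-\nabla\bar P(v)\|\le\int|\kappa(y-h)-\kappa(y)|\,dy\le\pi\|h\|.\qquad∎
$$

We also use the standard bound for spherical caps. If $u$ is uniform on the unit sphere of a $D$-dimensional subspace, then for $x\ne0$ and $\alpha>0$,
$$
\mathbf P(|\langle u,x\rangle|\ge\alpha)\le2\exp\big(-D\alpha^2/(2\|x\|^2)\big).\tag{4}
$$

## B Proof of theoretical results

### B.1 Upper bounds

*Proof of Lemma 4.1.* The function $\Psi(w)=\max_{\|u\|\le c}(\langle u,w\rangle-\|u\|^2/2)$ has gradient $\operatorname{clip}_c(w)$, so it is 1-smooth. With $w_t=-\eta\sum_{s<t}g_s$, this gives
$$
\Psi(w_{t+1})\le\Psi(w_t)-\eta\langle g_t,v_t\rangle+\frac{\eta^2}2\|g_t\|^2 .
$$
Sum over $t$, and use $\Psi(0)=0$ and $\Psi(w)\ge c\|w\|-c^2/2$. ∎

Given the epoch length $M$, both algorithms use
$$
\bar\epsilon=\frac\epsilon{64},\qquad c=\frac{\delta}{64M},\qquad\eta=\frac{\delta}{M^2\epsilon},\qquad\bar K=\lceil64^2K\rceil .
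$$
Put $B=\delta\epsilon/64^2$. Then
$$
B=cM\bar\epsilon=c^2/\eta=\eta M^2\bar\epsilon^2\qquad\text{and}\qquad\Delta/\bar K\le B .
$$
Sums below run over one epoch, and $x^-$ and $x^+$ denote the values of $x$ at its start and end. For Algorithm 2, we set $\gamma=0$ and let $g_t$ be the reply to the job issued at $y_t$, whenever that reply arrives. All iterates have finite second moments, so the expectations below exist.

**Lemma B.1** (From descent to stationarity). Let $\gamma\in\{0,2\eta\}$. Suppose that in every epoch $\mathbf E\|\frac1M\sum_t(g_t-\nabla f(y_t))\|\le\bar\epsilon$ and
$$
\mathbf E[f(x^+)-f(x^-)]\le-c\,\mathbf E\Big\|\sum_tg_t\Big\|-\frac\gamma4\mathbf E\sum_t\|g_t\|^2+3B.\tag{5}
$$
Then with probability at least $3/4$, a uniformly random epoch satisfies $\max_t\|y_t-y_1\|\le\delta$ and $\|\frac1M\sum_t\nabla f(y_t)\|\le\epsilon$. In that event, $y_1$ is $(\delta,\epsilon)$-stationary.

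*Proof.* Average (5) over the epochs. The left-hand side telescopes and is at least $-\Delta/\bar K\ge-B$. For the random epoch we obtain
$$
c\,\mathbf E\Big\|\sum_tg_t\Big\|\le4B,\qquad\gamma\,\mathbf E\sum_t\|g_t\|^2\le16B .
$$
The first inequality gives $\mathbf E\|\frac1M\sum_t\nabla f(y_t)\|\le5\bar\epsilon$. The second, with Cauchy–Schwarz, gives
$$
\mathbf E\max_t\|y_t-y_1\|\le\mathbf E\sum_t(c\theta_t+\gamma\|g_t\|)\le cM+\sqrt{16\gamma MB}\le cM+c\sqrt{32M}\le\frac{7\delta}{64}.
$$
By Markov's inequality, the failure probability is at most $5/64+7/64<1/4$. ∎

*Proof of Theorem 4.2.* Take $b=\max\{1,\lceil\sigma^2/(M\bar\epsilon^2)\rceil\}$. The errors $g_t-\nabla f(y_t)$ are martingale differences with conditional variance at most $M\bar\epsilon^2$, which gives the first hypothesis of Lemma B.1.

Let $x_t$ be the value of $x$ before step $t$. Lemma A.1, unbiasedness and Lemma 4.1 give
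$$
\mathbf E\sum_t\big(f(y_t)-f(x_t)\big)=\mathbf E\sum_t\langle g_t,v_t\rangle\le-c\,\mathbf E\Big\|\sum_tg_t\Big\|+\frac B2+\frac\eta2\mathbf E\sum_t\|g_t\|^2.\tag{6}
$$

**Case I: $m=G^2/\epsilon^2$.** Take $M=\lceil G^2/\bar\epsilon^2\rceil$ and $\gamma=0$. Then $x_{t+1}=y_t$ and $\mathbf E\|g_t\|^2\le2M\bar\epsilon^2$. The last term of (6) is at most $B$, so (5) holds.

**Case II: $m=\sqrt{L\delta/\epsilon}$.** Take $M=\lceil\sqrt2\,m\rceil$ and $\gamma=2\eta$, so that $\gamma\le1/L$. By smoothness,
$$
\mathbf E[f(x_{t+1})-f(y_t)]\le-\gamma\mathbf E\|\nabla f(y_t)\|^2+\frac\gamma2\mathbf E\|g_t\|^2\le-\frac\gamma2\mathbf E\|g_t\|^2+\gamma M\bar\epsilon^2 .
$$
Sum over $t$ and add (6). Since $\eta/2-\gamma/2=-\gamma/4$ and $\gamma M^2\bar\epsilon^2=2B$, we obtain (5).

**Counting the cost.** There are $\bar KM=O(Km)$ steps, and $b=O(S)$. Each step uses $b$ replies and leaves at most $\tau_C$ jobs to be discarded, which proves (1).

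In the fixed computation model, worker $i$ finishes its old job within $s_i$ seconds of the start of a step. If $s_i\le\mathsf t(b)$, it can therefore deliver $\lfloor\mathsf t(b)/s_i\rfloor$ fresh replies within $2\mathsf t(b)$ seconds. Each step thus lasts at most $2\mathsf t(b)=O(\mathsf t(S))$ seconds, which proves (2). ∎

*Proof of Corollary 4.3.* Make $r=\lceil\log_4(2/\beta)\rceil$ independent runs, and keep the selected epochs that satisfy $\max_t\|y_t-y_1\|\le\delta$. With probability at least $1-\beta/2$, one of them has a mean gradient of norm at most $\epsilon$.

For each kept epoch, query its $M$ points again with batch size $b$ and take the norm of the average reply. By Chebyshev's inequality, this is within $2\bar\epsilon$ of the norm of the mean gradient with probability at least $3/4$. The medians of $O(\log(r/\beta))$ such estimates are all this accurate with probability at least $1-\beta/2$. The epoch with the smallest median then has a mean gradient of norm at most $\epsilon+4\bar\epsilon\le2\epsilon$. The total cost is that of $O(rK+r\log(r/\beta))$ epochs. ∎

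*Proof of Theorem 5.2.* Take $M=\lceil(\sigma^2+\tau_CG^2)/\bar\epsilon^2\rceil$. Condition on $y_t$ and on all earlier jobs and their samples. Then $g_t$ has mean $\nabla f(y_t)$ and second moment at most $G^2+\sigma^2\le M\bar\epsilon^2$. This gives the first hypothesis of Lemma B.1.

Following the virtual iterate method (see Mishchenko et al., 2022), define $\tilde v_t=\operatorname{clip}_c(-\eta\sum_{s<t}g_s)$. The sums defining $v_t$ and $\tilde v_t$ differ by at most $\tau_C$ pending replies. Given all worker assignments and the order of returns, the set of pending jobs is fixed, and their sampling errors are martingale differences. Since clipping is nonexpansive,
$$
\mathbf E\|v_t-\tilde v_t\|\le\eta\big(\tau_CG+\sqrt{\tau_C}\,\sigma\big).
$$
Lemma A.1, followed by Lemma 4.1 applied to $\tilde v_t$, now gives
$$
\begin{aligned}
\mathbf E[f(x^+)-f(x^-)]&\le\mathbf E\sum_t\langle g_t,\tilde v_t\rangle+G\sum_t\mathbf E\|v_t-\tilde v_t\|\\
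&\le-c\,\mathbf E\Big\|\sum_tg_t\Big\|+\frac B2+\eta M\Big(\frac{G^2+\sigma^2}2+\tau_CG^2+\sqrt{\tau_C}\,G\sigma\Big).
\end{aligned}
$$
The last term is at most $2\eta M(\sigma^2+\tau_CG^2)\le2B$. Hence (5) holds and Lemma B.1 applies. The number of iterations is $\bar KM$. ∎

### B.2 The hard function

We work at radius $\delta=1$ and rescale at the end. Fix integers $M,k\ge1$ and put $\alpha=M^{-3/2}$. We write $z_{\le j}$ for the vector $z$ with all coordinates after the $j$th set to zero. The letter $C$ denotes universal constants, and $O_J(\cdot)$ hides constants that depend only on $J$.

**Definition B.2.** Let $W\ge1$ and $0<\mu\le1$. A function $q:\mathbb R^N\to\mathbb R$ with Lipschitz gradient is a *$(W,\mu)$-ladder* if the following hold for every $z$.

- **(a)** If $|z_i|<\alpha$ for all $i\ge j$, then $q(z)=q(z_{\le j})$.
- **(b)** $|q(z)-z_N|\le W$.
- **(c)** If $|z_i|>|z_N|+W$, then $\partial_iq(z)=0$.
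- **(d)** There is a vector $u$ with $u_N=1$ and $\|u\|\le2/\mu$ such that $\langle\nabla q(y),u\rangle\ge\mu$ whenever $\|y-z\|\le1$.

Property (a) forces the coordinates to be discovered one at a time, and (d) excludes stationary points. Property (b) allows ladders to be joined, and (c) is used to handle queries of large norm.

**Lemma B.3** (Nested clipping). There is an $(18,1)$-ladder on $\mathbb R^{M+1}$ that is $\sqrt M$-Lipschitz and $\pi M^2$-smooth.

*Proof.* Let $N=M+1$ and $P(v)=p_N$, with $p_j$ given by (3). For $j\ge2$, the number $p_j$ is the median of $p_{j-1}$, $v_j-4j$ and $v_j+4j$. By induction,
$$
|P(v)-P(v')|\le\|v-v'\|_\infty,\qquad P(v+t\mathbf 1)=P(v)+t,\qquad|p_j-v_j|\le4j .
$$
With $\zeta$ as in Lemma A.2 and $A=\operatorname{diag}(M^{3/2},\dots,M^{3/2},M)$, define
$$
q(z)=\frac1M\mathbf E P(Az+\zeta).
$$
Lemma A.2 gives the Lipschitz and smoothness constants. We check the four properties.

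(a) Suppose $|v_i|<2$ for all $i\ge j$. Then $|p_j-v_i|<4j+4\le4i$ for all $i>j$, so every later clipping is inactive and $P(v)=p_j$. This depends only on $v_1,\dots,v_j$. Under the hypothesis of (a), the observation applies to both $Az+\zeta$ and $Az_{\le j}+\zeta$.

(b) Since $\mathbf E\zeta=0$, we have $|q(z)-z_N|\le4N/M\le8$.

(c) Near almost every $v$, the function $P$ equals $v_1$ or one of the functions $v_i\pm4i$. So $\partial_iP(v)\ne0$ implies $|v_i-v_N|\le8N\le16M$. If $|z_i|>|z_N|+18$, then $v=Az+\zeta$ satisfies $|v_i-v_N|>18M-2\ge16M$. Hence $\partial_iq(z)=0$.

(d) Take $u=(M^{-1/2},\dots,M^{-1/2},1)$. Then $\|u\|=\sqrt2$ and $Au=M\mathbf 1$, so $q(y+tu)=q(y)+t$ for all $y$ and $t$. ∎

For the rest of the paper, fix two smooth, odd, nondecreasing functions $\psi$ and $\phi$ such that
$$
\psi=0\text{ on }[0,1],\quad\psi=1\text{ on }[2,\infty),\qquad\phi(t)=t\text{ on }[0,4],\quad\phi=5\text{ on }[6,\infty).
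$$

**Lemma B.4** (Joining ladders). Let $q$ be a $(W,\mu)$-ladder on $\mathbb R^N$ that is $\ell$-Lipschitz and $\Lambda$-smooth, with $\|\nabla q\|_\infty\le\ell_\infty$. Then there is a $(W',\mu/2)$-ladder $Q$ on $\mathbb R^{kN}$ with $kW\le W'\le CkW/\mu$. It is $(\ell+C\sqrt k)$-Lipschitz and $(\Lambda+C+C\ell/W)$-smooth, and $\|\nabla Q\|_\infty\le\ell_\infty+C$.

*Proof.* **The outer chain.** For $\rho\in\mathbb R^k$, with the convention $\rho_0=3$, define the following variant of the chain of Carmon et al. (2020):
$$
H(\rho)=\sum_{a=1}^k\Big(5\psi(\rho_{a-1})+|\psi(\rho_{a-1})|\,\phi(\rho_a)\Big)+\rho_k|\psi(\rho_k)| .
$$
Each summand, and the final term, is nondecreasing in every variable; for the summands this uses $|\phi|\le5$. The partial derivatives of $H$ are bounded by $C$, and its Hessian is tridiagonal with entries bounded by $C$. Also $|H(\rho)-\rho_k|\le12k$.

**The gates.** For $a=1,\dots,k$, define
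$$
D_a(\rho)=\sum_{l\ge a}\big(|\rho_l|-\tfrac12\big)_+^2,\qquad\omega_a(\rho)=|\psi(\rho_{a-1})|\,\big(1-\psi(32D_a(\rho))\big)\in[0,1].
$$
On the closed support of $\omega_a$ we have $|\rho_{a-1}|\ge1$ and $D_a\le1/16$, and hence $|\rho_l|\le3/4$ for all $l\ge a$. These supports are therefore *pairwise disjoint*.

The gradient of $D_a$ is 2-Lipschitz and has norm $2\sqrt{D_a}$. So for a universal constant $C_0\ge1$, each $\nabla\omega_a$ is bounded by $C_0$ and is $C_0$-Lipschitz. Where $\omega_a>0$ we have $\phi'(\rho_a)=1$, so everywhere
$$
\partial_aH\ge\omega_a\ge0.\tag{7}
$$

**The joined function.** Split $z\in\mathbb R^{kN}$ into consecutive blocks $z^1,\dots,z^k\in\mathbb R^N$. Put $\lambda=4C_0W/\mu$, $\rho_a=z^a_N/\lambda$ and $W'=13k\lambda$. Define
$$
Q(z)=\lambda H(\rho)+\sum_{a=1}^k\omega_a(\rho)\,\big(q(z^a)-z^a_N\big).
$$
Near any point, at most one term of the sum is nonzero. Its second factor is bounded by $W$, is $(\ell+1)$-Lipschitz and is $\Lambda$-smooth. The product rule gives the stated bounds on $\nabla Q$, and shows that $\nabla Q$ has Lipschitz constant at most
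$$
\frac C\lambda+\Lambda+\frac{2C_0(\ell+1)}\lambda+\frac{C_0W}{\lambda^2}\le\Lambda+C+\frac{C\ell}W .
$$
It remains to check the four properties.

(a) Suppose $|z_i|<\alpha$ for all $i\ge j$, and let coordinate $j$ lie in block $a$. Then $|\rho_l|<1/2$ for all $l\ge a$. It follows that $\omega_a=|\psi(\rho_{a-1})|$, that the later gates vanish, and that the earlier gates depend only on earlier blocks.

In $\lambda H$, the only contribution of blocks $a,\dots,k$ is $|\psi(\rho_{a-1})|z_N^a$. This cancels against $-\omega_az_N^a$, leaving
$$
Q(z)=(\text{a function of }z^1,\dots,z^{a-1})+|\psi(\rho_{a-1})|\,q(z^a).
$$
The same formula holds at $z_{\le j}$, so (a) for $Q$ follows from (a) for $q$.

(b) We have $|Q(z)-z^k_N|\le12k\lambda+W\le W'$.

(c) Let $z_i$ lie in block $a$ without being its last coordinate. Then $\partial_iQ$ equals $\omega_a$ times the corresponding partial derivative of $q$ at $z^a$. If this is nonzero, then $|z^a_N|\le\lambda$, and (c) for $q$ gives $|z_i|\le\lambda+W\le W'$.

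Next let $z_i=z^a_N$ with $a<k$ and $|z_i|>W'$. Then $|\rho_a|>6$, so $\psi(\rho_a)$ and $\phi(\rho_a)$ are locally constant, and $\omega_1,\dots,\omega_a$ vanish locally. Hence $\partial_iQ=0$. For the final coordinate $z_N^k$, the condition is vacuous.

(d) Fix $z$. Let $u^l$ be the vector given by (d) for $q$ at $z^l$, placed in block $l$. For $\|y-z\|\le1$, with $H$ and the gates evaluated at $\rho(y)$,
$$
\begin{aligned}
\langle\nabla Q(y),u^l\rangle&=\partial_lH+\omega_l\big(\langle\nabla q(y^l),u^l\rangle-1\big)+\frac1\lambda\sum_a\partial_l\omega_a\,\big(q(y^a)-y^a_N\big)\\
&\ge\partial_lH-(1-\mu)\omega_l-\frac{C_0W}\lambda\;\ge\;\mu\,\partial_lH-\frac\mu4,
\end{aligned}\tag{8}
$$
where the last step uses (7).

Let $a$ be the first index with $|\rho_a(z)|<3$, or $a=k$ if there is none. Each $\rho_l$ changes by at most $1/4$ between $z$ and $y$. In the first case, $|\rho_{a-1}(y)|\ge2$ and $|\rho_a(y)|\le4$. In the second case, $|\rho_k(y)|>2$. In both cases $\partial_aH(\rho(y))\ge1$.

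Take $u=u^a+u^k$ if $a<k$, and $u=u^k$ if $a=k$. Its last coordinate is 1 and its norm is at most $4/\mu$. By (8) and $\partial_kH\ge0$, we have $\langle\nabla Q(y),u\rangle\ge\mu/2$. ∎

Start from Lemma B.3 and apply Lemma B.4 $J$ times. This joins $k^J$ copies, while the Lipschitz constant grows only by $O_J(\sqrt k)$. We obtain a $(W,\mu)$-ladder $q$ on $\mathbb R^N$ with
$$
N=(M+1)k^J,\qquad\mu=2^{-J},\qquad k^J\le W=O_J(k^J).
$$
Each application adds $O_J(\sqrt M)$ to the smoothness constant, because $\ell=\sqrt M$ in the first application and $W\ge k$ in the later ones.

Define $F=-W\phi(q/W)$. Then $|F|\le5W$, the function $F$ has property (a), and $F=-q$ near every point with $|z_N|\le2$. The composition has smoothness constant at most $C(\Lambda+\ell^2/W)$. Thus both $q$ and $F$ satisfy
$$
\text{gradient norm }O_J(\sqrt{M+k}),\qquad\text{partial derivatives }O_J(\sqrt M),\qquad\text{smoothness }O_J(M^2).\tag{9}
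$$

### B.3 Lower bound for randomized algorithms

Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $U_1,\dots,U_N$. Let $R$ be a sufficiently large multiple of $NW\sqrt M$, with a factor depending only on $J$. Define
$$
\chi(x)=1-\psi(\|x\|/R),\qquad h(x)=\sqrt{R^2+\|x\|^2},\qquad\Phi_j(x)=\chi(x)F\big((U^\top x)_{\le j}\big)+h(x)
$$
for $0\le j\le N$, and put $\Phi=\Phi_N=\Phi_{N+1}$.

We have $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$, and $h$ is 1-Lipschitz and $(1/R)$-smooth. By (9), $\Phi$ is $O_J(\sqrt{M+k})$-Lipschitz and $O_J(M^2)$-smooth. Also $\Phi(0)-\inf\Phi\le10W$.

**Lemma B.5** (No early stationary points). If $|\langle U_N,x\rangle|\le1$ or $\|x\|\ge3R$, then $\mathcal G_1\Phi(x)\ge\mu^2/30$.

*Proof.* Let $w=x/h(x)$ and $\|y-x\|\le1$. If $\|x\|\ge3R$, then $\nabla\Phi(y)=\nabla h(y)$ is within $1/R$ of $w$, and $\|w\|\ge0.9$. The claim follows in this case.

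Otherwise put $z=U^\top x$ and $z'=U^\top y$, so that $|z'_N|\le2$. Then
$$
\nabla\Phi(y)=-\chi(y)\,U\nabla q(z')+w+e,\qquad\|e\|\le CW/R .
$$
By (c), $\nabla q(z')$ is supported on $I=\{i:|z_i|\le W+3\}$, a set that does not depend on $y$. Take $u$ from (d) at $z$ and set its coordinates outside $I$ to zero. We still have $\langle\nabla q(z'),u\rangle\ge\mu$.

On $I$, the coordinates of $U^\top w$ are at most $(W+3)/R$ in absolute value. So $\langle Uu,w\rangle$ and $\langle U\nabla q(z'),w\rangle$ are both $O_J(NW\sqrt M/R)$ in absolute value, and
$$
\langle\nabla\Phi(y),\,w-Uu\rangle\ge\mu\chi(y)+\|w\|^2-O_J(NW\sqrt M/R).
$$
If $\|x\|\le R-1$, then $\chi(y)=1$. If not, then $\|w\|^2\ge1/5$. By the choice of $R$, the right-hand side is at least $\mu/10$ in both cases. This inequality passes to convex combinations of the gradients, and $\|w-Uu\|\le3/\mu$. ∎

**The oracle.** Let $\operatorname{prog}(x)$ be the largest $i$ with $|\langle U_i,x\rangle|\ge\alpha$, or 0 if there is none. Fix an integer $b\ge1$. On a query $x$ with $j=\operatorname{prog}(x)$, the oracle draws a coin $\xi\sim\mathrm{Bernoulli}(1/b)$ and returns the value and gradient at $x$ of
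$$
\Phi_j+b\,\xi\,(\Phi_{j+1}-\Phi_j).\tag{10}
$$
By (a), $\Phi=\Phi_{j+1}$ near $x$. The oracle is therefore unbiased, and it is exact when $b=1$.

For $j<N$, the vectors $(U^\top x)_{\le j}$ and $(U^\top x)_{\le j+1}$ are at distance less than $\alpha$. By (9),
$$
\|\nabla\Phi_{j+1}(x)-\nabla\Phi_j(x)\|=O_J\big(M^2\alpha+\sqrt M+W/R\big)=O_J(\sqrt M).
$$
The variance of the returned gradient is thus $O_J((b-1)M)$.

**Lemma B.6** (Slow progress). Let $N\ge80$ and $T\le N\mathsf t(b)/4$. There is a dimension $d=\mathrm{poly}(N)\log(2nb)$ in which the following holds. For every algorithm there is a matrix $U$ such that the output $\hat x$ at time $T$ satisfies $\mathcal G_1\Phi(\hat x)\ge\mu^2/30$ with probability at least $3/4$.

*Proof.* Draw $U$ uniformly at random, independently of the algorithm's seed and of the coins. At any instant, replies are delivered before decisions are made, and ties are broken by worker index.

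**Stages.** Define times $0=t_0\le t_1\le\dots\le t_N\le t_{N+1}=\infty$ as follows. A job belongs to *stage $j$* if it starts in $[t_j,t_{j+1})$. The $l$th job of stage $j$ to finish uses an independent coin $\xi_{j,l}$. For $j<N$, the time $t_{j+1}$ is the first time a job of stage $j$ finishes with coin 1, or infinity if none does. Every reply uses a fresh coin, so this does not change the law of the run.

**An idealized run.** Consider a second run with the same seed, coins and $U$. In it, a job of stage $j$ is answered by (10), but with $\operatorname{prog}$ computed from $U_1,\dots,U_j$ only. From now on, stages refer to this run.

A reply delivered before $t_{j+1}$ either belongs to an earlier stage or has coin 0. In both cases it involves only $U_1,\dots,U_j$. Hence $t_{j+1}$ and the whole run before $t_{j+1}$ are determined by the seed, the coins and $U_1,\dots,U_j$.

For $j<N$, let $X_j$ contain the query points of the jobs of stage $j$ that start before $T$ and are not aborted before $\min\{T,t_{j+1}\}$. Add $\hat x$ to $X_j$ if $T\in[t_j,t_{j+1})$. Then $X_j$ is determined by the same variables. Since $\mathsf t(b)\le b\min_is_i$,
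$$
|X_j|\le n+1+\sum_iT/s_i\le3nNb .
$$
Given these variables, each $U_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Let $\mathcal E$ be the event that $|\langle U_i,x\rangle|<\alpha$ for all $j<i\le N$ and all $x\in X_j$ with $\|x\|\le3R$. By (4),
$$
\mathbf P(\mathcal E^c)\le6nN^3b\,\exp\Big(-\frac{(d-N)\alpha^2}{18R^2}\Big)\le\frac18
$$
for a dimension $d$ of the stated size.

**The two runs agree.** Suppose $\mathcal E$ holds, and consider a job of stage $j$ at a point $x$ that finishes by time $T$. If $\|x\|>3R$, all the functions $\Phi_i$ equal $h$ near $x$. Otherwise $\operatorname{prog}(x)\le j$. In both cases the idealized reply equals the true reply. By induction over the replies, the two runs coincide up to time $T$.

**Each stage is slow.** If $\xi_{j,1}=\dots=\xi_{j,b-1}=0$, then at least $b$ jobs must start and finish within $[t_j,t_{j+1}]$, so $t_{j+1}\ge t_j+\mathsf t(b)$. These $N$ events are independent, and each has probability $(1-1/b)^{b-1}\ge1/e$, read as 1 when $b=1$. By Hoeffding's inequality, more than $N/4$ of them occur, except with probability
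$$
\exp\big(-2N(1/e-1/4)^2\big)\le1/8 .
$$
When they do, $t_N>T$.

With probability at least $3/4$, therefore, $\mathcal E$ holds and $\hat x\in X_j$ for some $j<N$. Then $|\langle U_N,\hat x\rangle|<\alpha\le1$ or $\|\hat x\|>3R$, and Lemma B.5 applies. Since this probability is an average over $U$, some fixed $U$ attains it. ∎

*Proof of Theorem 4.4.* Translate so that $x_0=0$. For a small constant $c_J>0$, choose
$$
M=\lfloor c_Jm\rfloor,\qquad k=\lfloor c_JK^{1/J}\rfloor,\qquad b=1+\Big\lfloor\frac{c_J\sigma^2}{m\epsilon^2}\Big\rfloor,\qquad f(x)=\frac{60}{\mu^2}\,\delta\epsilon\,\Phi(x/\delta),
$$
and rescale the oracle accordingly. If $C_J$ is large enough, then $M\ge80$ and $k\ge1$.

For small enough $c_J$, the problem satisfies Assumptions 3.1 and 3.2:

- The initial gap is $O_J(\delta\epsilon k^J)$, which is at most $\Delta$.
- The Lipschitz constant is $O_J(\epsilon\sqrt{M+k})$. This is at most $G$, because $m\le G^2/\epsilon^2$ and $K^{1/J}\le G^2/\epsilon^2$.
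- The smoothness constant is $O_J(M^2\epsilon/\delta)$. This is at most $L$, because $m^2\le L\delta/\epsilon$.
- The variance is $O_J(\epsilon^2M(b-1))$, which is at most $\sigma^2$.

By Lemma B.6, an output produced within $N\mathsf t(b)/4$ seconds satisfies $\mathcal G_\delta f(\hat x)\ge2\epsilon$ with probability at least $3/4$. Finally, $Km=O_J(N)$ and $S=O_J(b)$, so $Km\,\mathsf t(S)=O_J(N\mathsf t(b))$. Increasing $C_J$ if necessary completes the proof. ∎
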